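# The Limit of Error Correction with Fixed Support and Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector $f\in\mathbf R^n$ is observed as $y=Af+e$, where $A$ is an $m\times n$ Gaussian matrix. The error $e$ occupies a fraction $\rho$ of the coordinates. Its support and signs are fixed but unknown, and an adversary who sees $A$ chooses its magnitudes. In this model $l_p$-minimization with $p<1$ fails beyond $\rho=2/3$, while $l_1$-minimization succeeds up to rate $n/m\sim\frac2\pi(1-\rho)^2$ as $\rho\to1$. We ask what the best decoder of any kind can do, and show that the limiting rate is $(\ln 2+o(1))(1-\rho)^2$. A weighted vote on the signs of the residuals attains this rate. Above it, every decoder fails with overwhelming probability.

## I. Introduction

Let $f\in\mathbf R^n$ be encoded by an $m\times n$ matrix $A$ with i.i.d. $N(0,1)$ entries, and let $y=Af+e$ be received [1]. We fix a rate $R\in(0,1)$, take $n=\lfloor Rm\rfloor$, and let $m\to\infty$. The *pattern* of $e$ is $\sigma=\operatorname{sgn}e\in\{-1,0,1\}^m$, and its *weight* is its number of non-zero entries. A *decoder* is any map from $(A,y)$ to $\mathbf R^n$. It *corrects* $\sigma$ if it returns $f$ for every $f$ and every $e$ with pattern $\sigma$.

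Wang, Xu and Tang [2], [3] studied the decoders that minimize $\|y-Ax\|_p^p$ at low rate. Against arbitrary errors, their threshold rises from the value $0.239$ of [4] towards $1/2$ as $p$ falls from $1$ to $0$. For a pattern fixed independently of $A$ the order is reversed: every $p<1$ stops at $2/3$, and $p=1$ reaches $1$. More precisely, the fixed-pattern threshold of $l_1$-minimization is given by [5], [6], [7]
$$1-R=\min_{\lambda\ge0}\big\{\rho(1+\lambda^2)+(1-\rho)E(|g|-\lambda)_+^2\big\},\qquad g\sim N(0,1),$$
so that $R\sim\frac2\pi(1-\rho)^2$ as $\rho\to1$.

This reversal suggests that $l_1$-minimization might be the best of all decoders for a fixed pattern. Let $\rho_{\rm opt}(R)$ be the supremum of those $\rho$ for which some decoder corrects each fixed pattern of weight at most $\rho m$ with probability tending to one. What is $\rho_{\rm opt}$? If the magnitudes are also independent of $A$, the limit is the erasure bound $1-R$ [8], and we know of no better published upper bound on $\rho_{\rm opt}$. The converses for support recovery in [9] rely on dense noise. Those for adaptive contamination in [10] let the pattern depend on $A$.

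We answer the question in the low-rate regime of [2]:
$$1-\rho_{\rm opt}(R)=(1+o(1))\sqrt{R/\ln2}\qquad(R\to0).\tag{1}$$
Thus $l_1$-minimization is not optimal, but it achieves a fraction $2/(\pi\ln2)=0.918\ldots$ of the best possible rate. Section II gives a decoder that attains (1), and shows that it can also be made to correct arbitrary errors up to a fraction close to $1/2$. Section III proves a strong converse for all decoders, with no restriction on their form or running time.

Our decoder is a weighted form of regression depth [11], and its analysis uses Gordon's inequality [12] as in [13]. The converse draws on landscape trivialization [14], the Kac–Rice method for generalized linear models [15], planting a stationary point as in [16], the discrete Bochner identity of [17], and the blowing-up argument of [18].

## II. Recovery by a Weighted Vote

We first describe the families of patterns that a single decoder can correct. Throughout, $|\cdot|$ is the Euclidean norm on vectors. We call $A$ *generic* if any $n$ of its rows are linearly independent, which holds almost surely.

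Two patterns $\sigma,\sigma'$, possibly equal, are *confusable* if some codeword $c=Az\ne0$ satisfies
$$\sigma_i=-\operatorname{sgn}c_i\quad\text{or}\quad\sigma_i'=\operatorname{sgn}c_i\qquad\text{whenever }c_i\neq0.\tag{2}$$

**Theorem 1.** *For generic $A$, some decoder corrects every pattern in a family $\mathcal S$ if and only if no two members of $\mathcal S$ are confusable.*

*Proof.* Such a decoder exists exactly when no non-zero codeword equals $e'-e$ with $\operatorname{sgn}e,\operatorname{sgn}e'\in\mathcal S$. Any such codeword satisfies (2).

Conversely, let $c$ satisfy (2). Its zero set $I$ has fewer than $n$ elements, so some codeword $c'$ equals $\sigma'-\sigma$ on $I$. For small $\eta>0$, the codeword $c+\eta c'$ has the signs of $c$ off $I$. On $I$, take $e=\eta\sigma$ and $e'=\eta\sigma'$. Off $I$, condition (2) lets us write each entry as $e_i'-e_i$ with $\operatorname{sgn}e_i=\sigma_i$ and $\operatorname{sgn}e'_i=\sigma'_i$. ∎

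Let $\psi$ be an odd function that is positive on $(0,\infty)$. For a unit vector $z$ and $c=Az$, put
$$V_\sigma(z)=\sum_{i:\sigma_i=0}|\psi(c_i)|+\sum_i\sigma_i\psi(c_i).$$
Coordinate $i$ contributes $-|\psi(c_i)|$ if $\sigma_i=-\operatorname{sgn}c_i$, and $|\psi(c_i)|$ otherwise. Hence (2) implies $V_\sigma(z)+V_{\sigma'}(-z)\le0$.

Say that $\sigma$ *wins* if $V_\sigma(z)>0$ for all unit $z$. Winning patterns are never confusable, so at most one $x$ has a winning residual pattern $\operatorname{sgn}(y-Ax)$. The *vote decoder* returns this $x$.

For $\psi(u)=u$, winning is the condition for $x$ to be the unique $l_1$-minimizer. We use instead the odd function whose derivative is the Mills ratio,
$$\psi'(u)=\int_0^\infty e^{-|u|y-y^2/2}\,dy.$$

**Lemma 1.** *We have $0<\psi'\le\sqrt{\pi/2}$. For $u\neq0$, $\psi'''$ is bounded and*
$$u\psi'-\psi''=\operatorname{sgn}u,\qquad |u|\psi'+|\psi''|=1.\tag{3}$$
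*Let $g,g_q$ be standard normal with correlation $q$, and let $\xi(q)=E[\psi'(g)\psi'(g_q)]$. Then*
$$E[\operatorname{sgn}(g)\psi(g_q)]=q\xi(q),\qquad E|\psi(g)|=\xi(1)=\ln2,\qquad E\psi''(g)^2=1-\ln2,$$
*and $0\le\xi(1)-\xi(q)\le(1-\ln2)(1-q)$ for $q\in[-1,1]$.*

*Proof.* The pointwise statements follow by differentiating under the integral and integrating by parts.

Expand $\operatorname{sgn}=\sum_{j\text{ odd}}s_jH_j$ in orthonormal Hermite polynomials, so that $\sum s_j^2q^j=\frac2\pi\arcsin q$. By (3), $\psi=\sum s_jH_j/j$. Therefore $\xi(q)=\sum s_j^2q^{j-1}/j$, and the first identity follows. Moreover,
$$\xi(1)=\frac2\pi\int_0^1\frac{\arcsin q}q\,dq=\ln2,\qquad E\psi''^2=\xi'(1)=\sum_j s_j^2\,\frac{j-1}j=1-\ln2.$$
The last claim holds because $\xi$ is even and convex. ∎

**Lemma 2.** *Let $X\in\mathbf R^{m\times n}$, $g\in\mathbf R^m$ and $g'\in\mathbf R^n$ have independent $N(0,1)$ entries. Let $F$ be continuous, and suppose that almost surely*
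$$F(g+x)\ge F(g)+\langle\nabla F(g),x\rangle-K|x|^2/2\quad\text{for all }x.$$
*Then for every $a$,*
$$\Pr\Big[\min_{|w|=1}F(Xw)\le a\Big]\le2\Pr\big[F(g)-|g'||\nabla F(g)|-K|g'|^2/2\le a\big].$$

*Proof.* Let $\mathcal K$ be a compact subset of $\{F\le a\}$, and let $\gamma\sim N(0,1)$ be independent. For unit $w,y$ and $p\in\mathcal K$, Gordon's inequality [12] states that
$$\Pr[\forall w,p\ \exists y:\ y^T(Xw-p)+\gamma>0]\ \ge\ \Pr[\forall w,p\ \exists y:\ y^T(g-p)+w^Tg'>0].$$
The left event fails if $\gamma\le0$ and some $Xw$ lies in $\mathcal K$. The right event is $\operatorname{dist}(g,\mathcal K)>|g'|$. If it fails, the hypothesis on $F$ gives $F(g)-|g'||\nabla F(g)|-K|g'|^2/2\le a$. Now let $\mathcal K$ exhaust $\{F\le a\}$. ∎

These two lemmas give the positive half of (1).

**Theorem 2.** *Suppose that*
$$1-\rho>\sqrt{\frac R{\ln2}}+\frac R{2\ln2}.$$
*There is $c>0$ such that, for large $m$, the vote decoder corrects each fixed pattern of weight at most $\rho m$ with probability at least $1-e^{-cm}$.*

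*Proof.* Write $V_\sigma(z)=F(Az)$. Since $|\psi''|\le1$ and $|\psi(g_i+x)|\ge\operatorname{sgn}(g_i)\psi(g_i+x)$, Lemma 2 applies with $K=1$.

By Lemma 1, $EF(g)\ge(1-\rho)m\ln2$ and $E|\nabla F(g)|^2=m\ln2$. These two sums and $|g'|^2$ concentrate exponentially. By assumption $(1-\rho)\ln2-\sqrt{R\ln2}-R/2>0$, so $\sigma$ wins with the stated probability. ∎

**Corollary 1.** *Given $\delta\in(0,\frac12)$ and small enough $R$, one decoder has the guarantee of Theorem 2 and also corrects every error of weight at most $(\frac12-\delta)m$.*

*Proof.* Take the family of all patterns of weight at most $(\frac12-\delta)m$. Add the winning patterns $\sigma$ for which every codeword $c$ has at most $\frac{1+\delta}2m$ coordinates with $\sigma_i=-\operatorname{sgn}c_i\ne0$.

A non-zero codeword has more than $m-n$ non-zero entries. So for $R<\delta/2$, no two members of this family are confusable.

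The codewords have at most $(2em/n)^n$ sign vectors. Condition on the rows of $A$ up to sign and apply Hoeffding's inequality. A fixed $\sigma$ then violates the added requirement with probability at most $(2em/n)^ne^{-\delta^2m/2}$, which is exponentially small for small $R$. ∎

The $l_p$ condition in [2] weighs the errors that oppose a codeword against the clean coordinates alone, which produces $2/3$. The vote also credits the errors that agree with the codeword. Corollary 1 shows that the conflict between the two thresholds in [2] disappears once other decoders are allowed.

## III. Failure of Every Decoder

We now show that, slightly above the rate of Theorem 2, every large family of patterns contains a confusable pair. The proof has three steps.

1. We plant a codeword that a random sign vector tends to oppose, and show that this does not make exponentially rare events likely.
2. We move from this planted law to a law that treats the codeword and its negative alike. This produces two patterns satisfying (2) on almost all coordinates.
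3. We adjust the codeword so that it vanishes on the exceptional coordinates.

Fix $\epsilon\in(0,1)$ and define $t$ and $\alpha$ by
$$R=(1+\epsilon)t^2\ln2,\qquad t=(1+\epsilon)\alpha.$$
We take $t$ small in terms of $\epsilon$, and put
$$L=\ln(1/t),\qquad\kappa=t^{5/4},\qquad\zeta=t^{11/4}.$$
Constants $C$ and $O(\cdot)$ depend only on $\epsilon$, and $\tilde O(\cdot)$ also hides powers of $L$. The symbol $o(\cdot)$ and the phrase "w.h.p." refer to $m\to\infty$ with $t$ fixed. Note that $n$ is of order $t^2m$.

For a matrix $A$, a unit vector $z$ and $\tau\in\{\pm1\}^m$, let $B$ be the restriction of $A$ to $z^\perp$, viewed as an $m\times(n-1)$ matrix. With $h=t\psi'$, put
$$u=Az,\quad s_i=\operatorname{sgn}u_i,\quad h_i=h(u_i),\quad v_i=\tau_ih_i,\quad d_i=\tau_ih'(u_i).$$
Under the *null law* $Q$, the matrix $A$ is Gaussian, $z$ and $\tau$ are uniform, and all three are independent.

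Under the *planted law* $P$, $z$ is uniform and the pairs $(\tau_i,u_i)$ are i.i.d. Here $\tau_i$ is uniform and, given $\tau_i$, the variable $u_i+v_i$ is standard normal. This determines $u_i$, since $|h'|\le t<1$. Dropping indices for a single coordinate, and writing $\phi$ for the normal density, the density of $(\tau,u)$ is
$$\tfrac12\phi(u)(1+d)e^{-uv-v^2/2}=\tfrac12\phi(u)\big(1-t\tau s+O(t^2)\big)\tag{4}$$
by (3). Put $\beta^2=R-Ev^2=\epsilon t^2\ln2+O(t^4)$. To complete the definition of $P$, let
$$B=\Sigma^{1/2}B_0,\qquad\Sigma=I-\frac{vv^T}{\beta^2m+|v|^2},$$
where $B_0$ is an independent standard Gaussian matrix. Then
$$\frac{dP}{dQ}=\Big(1+\frac{|v|^2}{\beta^2m}\Big)^{\frac{n-1}2}e^{-\frac{|B^Tv|^2}{2\beta^2m}}\prod_i(1+d_i)e^{-u_iv_i-v_i^2/2}.\tag{5}$$
This density is unchanged by $(z,\tau)\mapsto(-z,-\tau)$. So under $P$, the pairs $(A,z)$ and $(A,-z)$ have the same law.

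Let $k_i=|u_i|h_i+\operatorname{artanh}|h'(u_i)|$. By (3), $t\le k_i\le t+t^3$. Call $(A,z)$ *regular* if the following conditions hold.

- (a) $\|B\|\le2\sqrt m$, each row of $B$ has squared length at most $2n$, and $\|B_J\|^2\le CLn$ for every set $J$ of at most $n$ rows.
- (b) $|u|^2\le2m$ and $\sum_i u_i^2\,1\{|u_i|>L\}\le t^6m$. Also $\#\{i:|u_i|\le r\}\le rm$ for $r=t^3$ and $r=2\kappa$.
- (c) The vector $p=(s_ih_ik_i)_i$ satisfies $|B^Tp|^2\le2n|p|^2$.

These conditions are symmetric under $z\mapsto-z$, and they hold w.h.p. under $P$. For (a), apply the usual Gaussian norm bound to $B_0$, with a union bound over $J$. The difference $B-B_0$ has rank one, norm $O(\sqrt n)$ and rows of length $O(1)$. Condition (b) is the law of large numbers, and (c) follows from $\|\Sigma\|\le1$. We will use that (b) gives
$$|u_J|^2\le L^2|J|+t^6m\quad\text{for all }J.\tag{6}$$

Define
$$\Lambda_0=m(\beta^2-E[uv]),\qquad b(z,\Lambda)=-A^Tv-\Lambda z,\qquad H=\Lambda I+B^T\operatorname{diag}(d)B.$$

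**Lemma 3.** *Under $P$, w.h.p. the following holds for all $\Lambda\ge\Lambda_0$. We have $H\succeq0.07\,nI$, and $z$ is the unique minimizer over unit vectors $z'$ of*
$$t\sum_i\tau_i\psi((Az')_i)+\langle b(z,\Lambda),z'\rangle.$$

*Proof.* Write $z'=qz+w$ with $w\perp z$ and $|w|=\bar q=\sqrt{1-q^2}$, and let $x=A(z'-z)$. The objective at $z'$ exceeds that at $z$ by
$$U(z')=\sum_ir_i(x_i)+\Lambda(1-q),\qquad r_i(x)=t\tau_i[\psi(u_i+x)-\psi(u_i)-\psi'(u_i)x].$$
It therefore suffices to treat $\Lambda=\Lambda_0$.

*Fixed overlap.* Fix $q$ and condition on $(\tau,u)$. Apply Lemma 2 to $B_0$ and
$$F(p)=\sum_ir_i\big((q-1)u_i+\bar q(\Sigma^{1/2}p)_i\big),\qquad K=t\bar q^2.$$
The vector $\Sigma^{1/2}g-g$ has norm bounded in probability, so the law of large numbers applies. For one coordinate, put $u'=qu+\bar qg$ and $\delta=\tau(h(u')-h(u))$. We find that w.h.p., for all $z'$ with overlap $q$,
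$$\frac{U(z')}m\ge tE[\tau(\psi(u')-\psi(u))]+\beta^2(1-q)-\bar q\sqrt{R\,E\delta^2-(E\delta v)^2}-\tfrac12t\bar q^2R-o(1).\tag{7}$$

Let $\varrho=1-t^2(\xi(1)-\xi(q))/R$. Since $1-\ln2<\frac12\ln2$, Lemma 1 gives $0\le1-\varrho\le(1-q)/2$.

Taylor's formula gives $|E_g\psi(u')-\psi(u)|\le C(1-q)(1+u^2)$. Together with (4) and Lemma 1, this shows that the first two terms of (7) sum to
$$t^2(\xi(1)-q\xi(q))+(R-t^2\xi(1))(1-q)+O(t^3(1-q))=R(1-q\varrho)+O(t^3(1-q)).$$
The density of $u$ is $\phi(u)(1+O(t^2))$, so
$$E\delta^2=2R(1-\varrho)+O(t^4(1-q)),\qquad E\delta v=-R(1-\varrho)+O(t^4\sqrt{1-q}).$$
Hence the right side of (7) is at least
$$R\big[1-q\varrho-\bar q\sqrt{1-\varrho^2}\big]-O(t^3(1-q))-o(1).$$
The bracket is half the squared distance between $(q,\bar q)$ and $(\varrho,\sqrt{1-\varrho^2})$. Their distances from $(1,0)$ are $\sqrt{2(1-q)}$ and at most $\sqrt{1-q}$, respectively. So the bracket is at least $\frac12(\sqrt2-1)^2(1-q)>0.085(1-q)$.

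For regular $(A,z)$, the function $U$ is $O(m)$-Lipschitz. Taking finer and finer finite grids of overlaps, we obtain w.h.p.
$$U(z')\ge0.08\,n(1-q)-o(n)\qquad\text{for all unit }z'.\tag{8}$$

*Near $z$.* Let $q>0$ and $|w|\le t^5$. By regularity, the set $J=\{i:|u_i|\le t^3\text{ or }|x_i|>t^3\}$ has at most $n$ elements.

Off $J$ we have $|r_i(x_i)-d_ix_i^2/2|\le Ct^4x_i^2$. On $J$ this difference is at most $tx_i^2$, and $\|A_J\|^2=\tilde O(n)$ by (a) and (6). As $z'-z=w+O(|w|^2)z$, it follows that
$$U(z')=\tfrac12w^THw+\tilde O(tn)|w|^2.\tag{9}$$
Comparing (8) and (9) at $|w|=t^5$ gives $H\succeq0.07nI$. Then (9) gives $U>0$ for $0<|w|\le t^5$ and $q>0$, and (8) covers the rest of the sphere. ∎

**Lemma 4.** *Let $\mathcal E_m$ be events determined by $(A,\tau)$ and an independent auxiliary variable. If $Q(\mathcal E_m)\le e^{-cm}$ for some $c>0$, then $P(\mathcal E_m)\to0$.*

*Proof.* We first evaluate $\det H$ at $\Lambda_0$ under $P$. Up to a perturbation of rank two, $B^T\operatorname{diag}(d)B$ equals $B_0^T\operatorname{diag}(d)B_0$. By the Marchenko–Pastur theorem for real weights [19], the spectral distribution of $n^{-1}B^T\operatorname{diag}(d)B$ converges to a law $\omega$. For large $x$, the transform $\theta(x)=\int(y+x)^{-1}d\omega(y)$ solves
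$$x=X(\theta):=\frac1\theta-\frac1RE\frac d{1+d\theta}.$$
Gaussian integration by parts in the variable $u+v$ gives $E[(u+v)v]=E\frac d{1+d}$. Hence $\Lambda_0/n\to X(1)$.

Since $Ed^2<R/2$ and $|d|\le t$, we have $X'<0$ on $(0,1]$. By Lemma 3, $\theta$ is analytic on $[X(1),\infty)$. It is therefore the inverse of $X$ on this whole interval, and $\theta(X(1))=1$. On the same interval,
$$\int\ln(y+x)\,d\omega(y)=\frac1RE\ln(1+d\theta)-\ln\theta+x\theta-1,$$
because both sides have derivative $\theta$ and equal $\ln x+o(1)$ at infinity. The spectrum of $H/n$ is w.h.p. bounded away from $0$ and $\infty$, so w.h.p.
$$\ln\det H=n\ln n+\sum_i\ln(1+d_i)+\Lambda_0-n+o(n).\tag{10}$$

Now fix $(A,\tau)$. Let $\mathcal T$ be the set of $(z,\Lambda)$ for which $z$ is the unique minimizer in Lemma 3. The map $(z,\Lambda)\mapsto b(z,\Lambda)$ is injective on $\mathcal T$. Outside a null set it is $C^1$, with Jacobian $|\det H|$. If $\varphi$ is the density of $N(0,\beta^2mI_n)$, the area formula gives
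$$\int_{\mathcal T}\varphi(b(z,\Lambda))\,|\det H|\,dz\,d\Lambda\le1.$$
Multiply by the indicator of $\mathcal E_m$, average under $Q$, and change measure:
$$Q(\mathcal E_m)\ge\int_{\Lambda_0}^{\Lambda_0+1}E_P[1_{\mathcal E_m}1_{\mathcal T}\,\mathcal R]\,d\Lambda,\qquad\mathcal R=\frac{|S^{n-1}|\,\varphi(b)\,|\det H|}{dP/dQ}.$$
We have $|b|^2=|B^Tv|^2+(\langle u,v\rangle+\Lambda)^2$, so the factor involving $B^Tv$ cancels against (5).

Under $P$, w.h.p. $\beta^2m+|v|^2=n+o(n)$ and $\langle u,v\rangle+\Lambda=\beta^2m+o(n)$. Also $\ln|S^{n-1}|=\frac n2\ln\frac{2\pi e}n+o(n)$. Inserting (10), we get w.h.p.
$$\ln\mathcal R\ge\frac n2-\frac{\beta^2m}2+(\Lambda_0-n)+\langle u,v\rangle+\frac{|v|^2}2-o(n)=-o(n),$$
uniformly in $\Lambda\in[\Lambda_0,\Lambda_0+1]$. With Lemma 3, this gives $Q(\mathcal E_m)\ge e^{-o(n)}(P(\mathcal E_m)-o(1))$. ∎

The second step uses a Poincaré inequality. For $x\in\{\pm1\}^m$, let $x^i$ be $x$ with its $i$th sign reversed, and let $\nabla_iF(x)=F(x^i)-F(x)$.

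**Lemma 5.** *Let $\nu(x)\propto\exp(\langle a,x\rangle-\frac12x^TGx)$ on $\{\pm1\}^m$, where $G\succeq0$ and $\max_iG_{ii}+\max_i\sum_jG_{ij}^2\le\frac12$. Then*
$$\operatorname{Var}_\nu F\le\tfrac12\sum_iE_\nu(\nabla_iF)^2.$$

*Proof.* Put $c_i=\sqrt{\nu(x^i)/\nu(x)}$ and $y_i=c_i\nabla_iF$. The generator $\mathcal LF=\sum_i y_i$ is reversible for $\nu$. By the AM–GM inequality, its Dirichlet form satisfies
$$\mathcal D(F)=\tfrac12\sum_iE\,c_i(\nabla_iF)^2\le\tfrac12\sum_iE(\nabla_iF)^2=\tfrac12E|y|^2.$$

For $i\ne j$, the weight $\nu(x)c_ic_je^{-G_{ij}x_ix_j}$ is the geometric mean of $\nu$ over the four points obtained by varying $x_i$ and $x_j$. The sum of $\nabla_iF\,\nabla_jF$ over these four points is $(\nabla_i\nabla_jF)^2\ge0$. Hence $E[e^{-G_{ij}x_ix_j}y_iy_j]\ge0$, and
$$E(\mathcal LF)^2\ge E\Big[|y|^2+\sum_{i\ne j}(1-e^{-G_{ij}x_ix_j})y_iy_j\Big].$$
Now use $|1-e^{-r}-r|\le r^2$ for $|r|\le1$. Since $G\succeq0$, the linear terms sum to at least $-|y|^2\max_i G_{ii}$. The remainders sum to at most $|y|^2\max_i\sum_jG_{ij}^2$ in absolute value.

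Thus $E(\mathcal LF)^2\ge\frac12E|y|^2\ge\mathcal D(F)$. The spectral gap is therefore at least $1$, and $\operatorname{Var}F\le\mathcal D(F)$. ∎

Fix a regular $(A,z)$, and describe $\tau$ by the coordinates $x_i=s_i\tau_i$. Put
$$M=\frac{B^T\operatorname{diag}(s_ih_i)}{\beta\sqrt m},\qquad G=M^TM,\qquad\nu_\lambda(x)\propto\exp\big(-\lambda\langle k,x\rangle-\tfrac12|Mx|^2\big).$$
By (5), $\nu_1$ is the conditional law of $\tau$ given $(A,z)$ under $P$. As a law of $\tau$, the measure $\nu_0$ is the same for $z$ and $-z$.

Let $N=\{i:|u_i|\le2\kappa\}$. For a non-empty family $\mathcal S$ of patterns, define
$$D_z(\tau)=\min_{\sigma\in\mathcal S}\Big(\#\{i:\tau_i=-s_i\ne\sigma_i\}+\zeta\,\#\{i\in N:\tau_i=s_i\ne\sigma_i\}\Big).$$
Let $\tau^Z$ be $\tau$ with the entries in $Z$ set to zero, where $Z$ contains each index independently with probability $\alpha$. We write $d_H$ for Hamming distance.

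**Lemma 6.** $E_{\nu_0}D_z\le E_{\nu_1}E_Z\,d_H(\tau^Z,\mathcal S)+\tilde O(t^5m)$.

*Proof.* By (a), $\|G\|=O(1)$, $G_{ii}=O(t^2)$ and $\sum_jG_{ij}^2\le\|G\|G_{ii}=O(t^2)$. So Lemma 5 applies to every $\nu_\lambda$. Splitting off the $n$ largest entries, (a) also shows that for any vector $w$,
$$M^Tw=p+p',\qquad|p|=\tilde O(t|w|),\qquad\|p'\|_\infty=\tilde O(|w|/\sqrt m).\tag{11}$$

*Conditional means.* Let $0\le\lambda\le1$, and let $G^0$ be the off-diagonal part of $G$. Under $\nu_\lambda$, the mean of $x_i$ given the other coordinates is
$$\mu_i=\tanh y_i,\qquad y=-\lambda k-G^0x.$$
Under the product law proportional to $e^{-\lambda\langle k,x\rangle}$, we have $E|Mx|^2\le\operatorname{tr}G+\|G\||k|^2=O(n)$. By Jensen's inequality, $e^{-|Mx|^2/2}$ has mean at least $e^{-O(n)}$ under that law. It follows that $\nu_\lambda(|Mx|^2>Cn)\le e^{-n}$.

Apply (11) with $w=Mx$. Since $|\mu_i|\le\min(1,|y_i|)$, we have $\mu_i^4\le C(t^4+p_i'^4+p_i^2)$. Therefore
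$$E_{\nu_\lambda}\sum_i\mu_i^4=\tilde O(t^4m).\tag{12}$$

*A decomposition of $\langle k,x\rangle$.* Let $w=(I+MM^T)^{-1}Mk$, so that $(I+G)^{-1}k=k-M^Tw$. By (c), $|w|^2\le|Mk|^2=O(t^4m)$. Take $p,p'$ from (11) for this $w$, and put $a=k-p'$. Then
$$\|a-k\|_\infty=\tilde O(t^2),\qquad|k-a-G^0a|^2=|\operatorname{diag}(G)a-(I+G)p|^2=\tilde O(t^6m).$$
Define $Y$ by
$$\langle k,x\rangle=\sum_ia_i(x_i-\mu_i)+Y(x).$$
Up to a constant, $Y=\langle k-a-G^0a,x\rangle+\sum_ia_i(\tanh y_i-y_i)$. By Taylor's formula, reversing $x_j$ changes the last sum by
$$-2x_j\sum_iG^0_{ij}a_i\mu_i^2+O\Big(t\sum_iG_{ij}^2\Big).$$
Lemma 5, the bound $\|G^0\|=O(1)$ and (12) now give
$$\operatorname{Var}_{\nu_\lambda}Y=\tilde O(t^6m).\tag{13}$$

*Interpolation.* Let $F_\lambda(x)$ be the mean of $D_z$ after each coordinate of $x$ is independently reset to $+1$ with probability $\lambda\alpha$. Put $\Phi(\lambda)=E_{\nu_\lambda}F_\lambda$, so that $\Phi(0)=E_{\nu_0}D_z$.

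Let $\delta_i$ be the value of $F_\lambda$ at $x_i=-1$ minus its value at $x_i=+1$. The definition of $D_z$ gives $-\zeta1_N(i)\le\delta_i\le1$. We also have
$$\partial_\lambda F_\lambda=-\frac\alpha{1-\lambda\alpha}\sum_i1\{x_i=-1\}\delta_i,\qquad E[F_\lambda(x_i-\mu_i)]=-\tfrac12E[(1-\mu_i^2)\delta_i].$$
Since $\Phi'=-\operatorname{Cov}(F_\lambda,\langle k,x\rangle)+E\,\partial_\lambda F_\lambda$, it follows that
$$\Phi'=\tfrac12\sum_iE[\Xi_i\delta_i]-\operatorname{Cov}(F_\lambda,Y),\qquad\Xi_i=(1-\mu_i)\Big(a_i(1+\mu_i)-\frac\alpha{1-\lambda\alpha}\Big).$$

Always $|\Xi_i|\le Ct$. Because $a_i=(1+\epsilon)\alpha+\tilde O(t^2)$, we have $\Xi_i\ge\epsilon\alpha/2$ whenever $|\mu_i|\le\epsilon/10$. Hence
$$\tfrac12\Xi_i\delta_i\ge\tfrac{\epsilon\alpha}4|\delta_i|-Ct\big(\mu_i^4+\zeta1_N(i)\big).$$
On the other hand, Lemma 5, the bound $\delta_i^2\le|\delta_i|$ and (13) give
$$|\operatorname{Cov}(F_\lambda,Y)|\le\frac{\epsilon\alpha}2\operatorname{Var}F_\lambda+\frac{\operatorname{Var}Y}{2\epsilon\alpha}\le\frac{\epsilon\alpha}4\sum_iE|\delta_i|+\tilde O(t^5m).$$
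Using (12) and $t\zeta|N|\le2t^5m$, we conclude that $\Phi'\ge-\tilde O(t^5m)$.

Finally, after the coordinates in $Z$ are reset to $x_i=+1$, the value of $D_z$ is at most $d_H(\tau^Z,\mathcal S)+\zeta|Z\cap N|$. So $\Phi(1)\le E\,d_H(\tau^Z,\mathcal S)+O(t^5m)$, and integrating $\Phi'$ proves the lemma. ∎

For the last step we recall the Garnaev–Gluskin theorem for Gaussian matrices [20, Chs. 9–10]. There are absolute constants $C_0,c_0>0$ such that, with probability at least $1-2e^{-c_0n}$,
$$|y|\le K\|y\|_1\quad\text{for all }y\in\ker A^T,\qquad K=C_0\sqrt{\ln(em/n)/n}.\tag{14}$$

**Lemma 7.** *Let $A$ satisfy (14), let $c^0$ be a codeword, and let the index set $W$ satisfy*
$$K\big(|c^0_W|+\kappa\sqrt{|W|}\big)\le\kappa.$$
*Then some codeword $c$ vanishes on $W$ and has $|c_i-c_i^0|\le\kappa$ off $W$.*

*Proof.* It suffices to find a codeword in the box $\{p:p_W=c_W^0,\ \|p_{W^c}\|_\infty\le\kappa\}$ and subtract it from $c^0$. If there is none, separation gives $y\in\ker A^T$ with
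$$\langle y_W,c^0_W\rangle>\kappa\|y_{W^c}\|_1.$$
By (14), the left side is at most $K|c_W^0|\,\|y\|_1$, and the right side is at least $\kappa(1-K\sqrt{|W|})\|y\|_1$. This contradicts the hypothesis. ∎

We have all the parts needed for the converse.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $R_0>0$ with the following property. Let $R<R_0$ and*
$$1-\rho\le(1+\epsilon)^{-3/2}\sqrt{R/\ln2}.$$
*Then there is $c>0$ such that, for large $m$ and with probability at least $1-e^{-cm}$ over $A$, no decoder corrects a fraction $e^{-cm}$ or more of the patterns of weight $\lceil\rho m\rceil$.*

*Proof.* The hypothesis says that $1-\rho\le\alpha$. Let $\eta=t^{10}$, and take $c$ sufficiently small in terms of $t$. Suppose that the conclusion fails for infinitely many $m$.

For these $m$, there is a set $\mathcal A$ of generic matrices satisfying (14), of probability at least $e^{-cm}/2$, with the following property. Each matrix in $\mathcal A$ has a family $\mathcal S$ with no confusable pair that contains a fraction $e^{-cm}$ of the patterns of weight $\lceil\rho m\rceil$.

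By (2), we may close $\mathcal S$ under setting entries to zero. The fraction of patterns of weight $j$ that lie in $\mathcal S$ is then non-increasing in $j$. So $\tau^Z\in\mathcal S$ with probability at least $e^{-cm}/3$ when $\tau$ is uniform.

*Blowing up.* Fix a countable dense subset of $\mathcal A$. Given $A$, let $A_1$ be its first member with $\|A-A_1\|_F<\eta\sqrt m$, if there is one, and let $\mathcal S$ be the family of $A_1$.

Apply Gaussian concentration to $A$ and bounded-difference concentration to $\tau^Z$ [21]. For small $c$, the event
$$A_1\text{ exists and }d_H(\tau^Z,\mathcal S)\le\eta m$$
fails with exponentially small probability under $Q$. By Lemma 4, it holds w.h.p. under $P$.

*Two patterns.* Let $\Omega$ be the event that $(A,z)$ is regular and $A_1$ exists. Then $P(\Omega)\to1$, and Lemma 6 gives
$$E_P[1_\Omega E_{\nu_0}D_z]=\tilde O(t^5m).$$
The law of $(A,z)$, the event $\Omega$, the family $\mathcal S$ and the measure $\nu_0$ are all unchanged by $z\mapsto-z$. The same bound therefore holds for $D_{-z}$. So there exist $(A,z)\in\Omega$ and a single $\tau$ with
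$$D_z(\tau)+D_{-z}(\tau)=\tilde O(t^5m).$$
Let $\sigma,\sigma'\in\mathcal S$ attain the two minima, and let $c^0=A_1z$. Define
$$\begin{aligned}W_1&=\{i:\tau_i=-s_i\ne\sigma_i\}\cup\{i:\tau_i=s_i\ne\sigma_i'\},\\ W_2&=\{i\in N:\sigma_i\ne\tau_i\text{ or }\sigma_i'\ne\tau_i\},\\ W_3&=\{i:|c_i^0-u_i|>\kappa\}.\end{aligned}$$
Since $|c^0-u|<\eta\sqrt m$, their sizes satisfy
$$|W_1|=\tilde O(t^5m),\qquad|W_2|=\tilde O(t^5m/\zeta)=\tilde O(t^{9/4}m),\qquad|W_3|\le\eta^2m/\kappa^2.$$

*The codeword.* Let $W=W_1\cup W_2\cup W_3$. By (6), and because $|u_i|\le2\kappa$ on $W_2$,
$$|c^0_W|^2=\tilde O(t^5m+\kappa^2t^{9/4}m).$$
As $K^2=\tilde O(1/(t^2m))$, both $K^2|W|$ and $K^2|c^0_W|^2/\kappa^2$ are $\tilde O(t^{1/4})$. So Lemma 7 applies to $A_1$ and yields a codeword, which we call $c^*$. We check (2) for $c^*$ on each coordinate.

- If $i\in W$, then $c^*_i=0$ and nothing is required.
- If $i\in N\setminus W$, then $\sigma_i=\sigma_i'=\tau_i\ne0$, and (2) holds whatever the sign of $c^*_i$.
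- If $i\notin N\cup W$, then $|u_i|>2\kappa\ge|c^*_i-u_i|$, so $\operatorname{sgn}c^*_i=s_i$. Since $i\notin W_1$, either $\sigma_i=-s_i$ or $\sigma_i'=s_i$.

Most coordinates are of the third kind, so $c^*\ne0$. Hence $\sigma$ and $\sigma'$ are confusable for $A_1$, a contradiction. ∎

A decoder that corrects each fixed pattern with probability tending to one also corrects a uniformly random pattern with probability tending to one. Theorems 2 and 3 therefore prove (1).

The constants match because one function governs both halves. By the equation $u\psi'-\psi''=\operatorname{sgn}u$, the codeword that is worst for the vote is opposed by the errors with nearly the same bias at every value of $u$. Once that bias exceeds the fraction of clean coordinates, a second, equally typical pattern can explain the same received word.

Two questions remain open here. We have determined $\rho_{\rm opt}(R)$ only to leading order as $R\to0$, and we have not given an efficient implementation of the vote.
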